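\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{Preemptive Priority Auctions Stabilize\\ Subcritical Queueing Networks with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an unobservable network of single-server stations with Poisson arrivals, whose routes and service times are arbitrary subject to a moment condition. Each customer has one of finitely many private types and pays a bid on entry, which fixes its preemptive priority at every station. We prove that if all loads are below 1, then an equilibrium exists and every equilibrium keeps the network stable. Mean delays and payments obey an explicit bound, polynomial in the inverse spare capacities. With finitely many first-come, first-served classes, in contrast, an equilibrium can have infinite mean delay at arbitrarily small loads. For identical customers the auction has a unique equilibrium. If they share a route, its price of anarchy is bounded in terms of the route length and the load alone. If they may balk, it attains a fraction of the ideal welfare that tends to 1 as the reward for service grows, uniformly in the demand.
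\end{abstract}
\end{frontmatter}

\section{Introduction}

Priority is often sold for jobs that need several resources in turn, such as packets crossing routers or workflows in a data center. The theory of priority markets, however, mostly concerns a single queue. Chamberlain and Starobinski \cite{CS} show that an $M|G|1$ queue with two preemptive classes has a price of anarchy of at most $4/3$. Lui \cite{Lui} and Glazer and Hassin \cite{GH} find the equilibrium when customers may bid any amount. Hassin \cite{Hassin} shows that such an auction induces the optimal joining rate in an $M|M|1$ queue, and \cite{AM,KM} treat richer private information. Attaching bids to packets in a network was proposed in \cite{MV}. Network models of paid priority have been analyzed with heavy traffic approximations \cite{WBJ} or prescribed latency functions \cite{LSU}.

In a network, the scheduling rule affects capacity as well as delay. Queues can grow without bound although every station has load below 1, both under class priorities \cite{LK,RS} and under first-come, first-served (FCFS) \cite{B1,B2}. Some disciplines avoid this, including processor sharing \cite{Kelly} and earliest due date \cite{B3}. An operator who sells priority, though, leaves the order of service to the customers. The first question about such a market is therefore whether it preserves the capacity of the network. Gaitonde and Tardos \cite{GT} ask a similar question in a different model, where queues learn which server to use, and there a constant factor of spare capacity is needed. We show that a priority auction needs only loads below 1.

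Specifically, there are $J$ stations, each with one server of unit speed. Customers arrive in a Poisson process of rate $\lambda$. A customer has type $\theta$ with probability $\pi_\theta>0$, where $\theta$ ranges over a finite set $\Theta$. The type determines a cost $c_\theta>0$ per unit of time in the network, and the law of an \emph{itinerary}
\[
\xi=((j_1,s_1),\dots,(j_L,s_L)).
\]
The $k$th visit is to station $j_k$ and requires $s_k>0$ units of work. Customers are independent, but the entries of one itinerary may be dependent, and stations may be revisited. A customer knows only its type, and pays a bid $b\ge0$ on entry. Each station serves the highest bid present, with preemptive-resume. Equal bids are served in order of arrival at the station.

Let $X_j$ be the total work of an itinerary at station $j$, and let $X=\sum_jX_j$. We write $E_\theta$ for expectation over an itinerary of type $\theta$. We assume that
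\begin{equation}
E_\theta[L^2+L^2X+LX^2]<\infty,\qquad
\rho_j\triangleq\lambda\sum_\theta\pi_\theta E_\theta[X_j]<1
\label{eq:assume}
\end{equation}
for all $\theta$ and $j$, and we set $\rho=\max_j\rho_j$. For bounded routes, or for the usual open networks with Markov routing, the first condition only asks that service times have finite second moments. Fix $\alpha\ge1$ and $\beta>0$ such that
\[
E_\theta[L^2X_j]\le\alpha E_\theta[X_j],\qquad E_\theta[LXX_j]\le\beta E_\theta[X_j]\qquad\text{for all }\theta,j,
\]
and put $m=\max_\theta\max\{(\beta/\alpha)E_\theta[L^2],\,E_\theta[LX]\}$. These constants do not depend on $\lambda$ or on the costs. If routes have at most $d$ visits, one can take $\alpha=d^2$.

Our main result (Theorem~\ref{thm:main}) is that under \eqref{eq:assume} an equilibrium exists, and every equilibrium is stable. Even a customer who bids nothing has a mean sojourn time of at most
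\[
m\prod_{j}(1-\rho_j)^{-(\alpha+1)},
\]
or $m(1-\rho)^{-(\alpha+1)}$ if there is one type. Since a customer can always escape congestion by outbidding the others, the danger is that bids escalate without end. The theorem rules this out. For one type we also extend Hassin's theorem to networks (Theorem~\ref{thm:balk}). For one type and a common route, we bound the price of anarchy uniformly over service distributions (Theorem~\ref{thm:poa}). With several types, the product over stations cannot be avoided (Theorem~\ref{thm:lower}). Finally, the stability guarantee fails whenever there is a highest price (Proposition~\ref{prop:menu}).

The key step is a scheduling result that we have not found in the literature: under \eqref{eq:assume}, \emph{any} end-to-end static priorities drawn from atomless distributions, one per type, are stable. Several ingredients have precedents. Random ranks are used in packet routing \cite{LMRR}. Induction over priority levels appears in \cite{LK,Andrews}, and hop-by-hop union bounds are common in stochastic network calculus \cite{YS}. The idea that overbidding removes atoms is from \cite{GH}, and the link between nonatomic equilibria and optimal transport is developed in \cite{BC}.

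\section{Equilibrium Analysis}

A \emph{profile} gives a bid distribution $F_\theta$ for each type, and we write $F=\sum_\theta\pi_\theta F_\theta$. We define costs without presuming a steady state. Start the network empty, and let $T_\theta(t,b)$ be the sojourn time of an extra customer of type $\theta$ who arrives at time $t$ and bids $b$. Put
\[
D_\theta(b)=\limsup_{H\to\infty}\frac1H\int_0^HE[T_\theta(t,b)]\,dt\in[0,\infty].
\]

\begin{definition}
A profile is an \emph{equilibrium} if each $F_\theta$ is concentrated on the minimizers of $b+c_\theta D_\theta(b)$. It is \emph{stable} if the time $\zeta$ between successive instants at which the network empties has finite mean.
\end{definition}

Stability is thus meant in the queueing sense, not the evolutionary sense of \cite{CS}. Under a stable profile the network is a regenerative process with finite mean cycle. Time averages then converge to steady-state means \cite[Ch.~VI]{Asmussen}, and $D_\theta(b)$ is the steady-state mean sojourn time.

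When $F$ has no atoms, call $u(b)=F((b,\infty))$ the \emph{rank} of the bid $b$. Ranks are uniform on $[0,1]$, and smaller ranks are served first. The dynamics depend only on the joint law $q$ of type and rank. Let $Q$ be the set of laws on $\Theta\times[0,1]$ whose marginals are $\pi$ and the uniform law. It is convex and weakly compact. Write $q_\theta(dv)=q(\{\theta\}\times dv)$. Let $\Delta_\theta(u;q)$ be the long-run mean sojourn time at rank $u$, so that $D_\theta(b)=\Delta_\theta(u(b);q)$. Define
\[
\rho_j(u)=\lambda\sum_\theta E_\theta[X_j]\,q_\theta([0,u]),\qquad \varepsilon_j(u)=1-\rho_j(u).
\]
Set $\Gamma(u)=(1-\rho u)^{-1}$ if there is one type, and $\Gamma(u)=\prod_j\varepsilon_j(u)^{-1}$ otherwise. In both cases $\Gamma(u)\varepsilon_j(u)$ is nondecreasing and at least 1, and $\Gamma(1)$ does not depend on $q$.

\begin{lemma}\label{lem:stable}
For every $q\in Q$ the network is stable, and
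\[
\Delta_\theta(u;q)\le m\,\Gamma(u)^{\alpha+1}.
\]
The steady-state mean of the total remaining work is at most $\bar z\triangleq J\beta\,\Gamma(1)^{\alpha+1}$, and $E[\zeta]$ is bounded uniformly in $q$.
\end{lemma}

\begin{proof}
Fix $H>0$. Let customers arrive over the whole real line, and remove all customers at the points of a grid with spacing $H$ and an independent uniform offset. This \emph{reset network} is stationary. Its state at time 0 has the law of the original network at a uniformly chosen time in $[0,H]$. We derive bounds that do not depend on $H$.

Let $\mathcal S_u$ be the set of customers with rank below $u$. They are unaffected by all others. Let $Z_j(u)$ be the work that members of $\mathcal S_u$ present at time 0 still need from station $j$, later visits included. Then $z_j(u)\triangleq E[Z_j(u)]\le H$.

A \emph{probe} of rank $u$ follows a given itinerary $\xi$, is served exactly when its station is free of $\mathcal S_u$, and is never removed. Let $T(a;u,\xi)$ be its sojourn time if it is released at time $a$, and let $\bar T(u,\xi)$ be the mean. Note that $T$ is nondecreasing in $u$, and $a+T$ is nondecreasing in $a$. A real customer moves like the corresponding probe until it leaves or is removed.

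\emph{Step 1: delay in terms of work.} Let $B_j(s)$ be the time, counted from 0, that station $j$ takes to accumulate $s$ units of time free of $\mathcal S_u$. Take consecutive windows of deterministic lengths $h_1,\dots,h_L$, starting at 0. Suppose that for each $k$, station $j_k$ is free of $\mathcal S_u$ for at least $s_k$ time units in window $k$. Then, by induction, the probe completes visit $k$ by the end of window $k$. Stationarity therefore gives
\begin{equation}
P\Big(T(0;u,\xi)>\sum_kh_k\Big)\le\sum_kP\big(B_{j_k}(s_k)>h_k\big).
\label{eq:union}
\end{equation}
Let $A_j(t)$ be the sum of $X_j$ over members of $\mathcal S_u$ who enter the network in $(0,t]$. Station $j$ spends at most $Z_j(u)+A_j(t)$ on $\mathcal S_u$ during $[0,t]$. Hence
\begin{equation}
B_j(s)\le\tau_j(Z_j(u)+s),\qquad \tau_j(x)\triangleq\inf\{t:t-A_j(t)\ge x\}.
\label{eq:busy}
\end{equation}
The process $\tau_j$ is independent of $Z_j(u)$. Moreover, $\tau_j(x)$ is an $M|G|1$ busy period with initial work $x$, so its mean is $x/\varepsilon_j(u)$. Take $h_k=s_k+h/L$ in \eqref{eq:union} and integrate over $h\ge0$. This yields
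\begin{equation}
\bar T(u,\xi)\le X+L\sum_k\frac{z_{j_k}(u)+\rho_{j_k}(u)s_k}{\varepsilon_{j_k}(u)}
\le L\sum_k\frac{z_{j_k}(u)+s_k}{\varepsilon_{j_k}(u)}.
\label{eq:probe}
\end{equation}

\emph{Step 2: work in terms of delay.} Summing over customers with arrival time $a$, rank $v<u$ and itinerary $\xi$, we have
\[
Z_j(u)\le Y_j(u)\triangleq\sum X_j\,\mathbf 1\{a\le0<a+T(a;v,\xi)\}.
\]
The term of a customer of rank $v$ depends on other customers only through $\mathcal S_v$. The Mecke formula \cite[Thm.~4.1]{LP} and stationarity give
\begin{equation}
z_j(u)\le E[Y_j(u)]=\lambda\sum_\theta\int_0^uE_\theta[X_j\bar T(v,\xi)]\,q_\theta(dv).
\label{eq:mecke}
\end{equation}

\emph{Step 3: combining the two.} Put $w(u)=\max_jz_j(u)/\varepsilon_j(u)$ and $g=\alpha w+\beta\Gamma$. By \eqref{eq:probe}, $\bar T\le L^2w+LX\Gamma$. Thus $E_\theta[X_j\bar T]\le gE_\theta[X_j]$ and $E_\theta[\bar T]\le(m/\beta)g$. Now \eqref{eq:mecke} gives $E[Y_j(u)]\le\int_0^ug\,d\rho_j$, and so
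\begin{equation}
g(u)\le\beta\Gamma(u)+\max_j\frac{\alpha}{\varepsilon_j(u)}\int_0^ug\,d\rho_j.
\label{eq:volterra}
\end{equation}
The function $g^*=\beta\Gamma^{\alpha+1}$ satisfies the reverse inequality. Indeed, since $\Gamma\varepsilon_j$ is nondecreasing and at least 1,
\begin{align*}
\frac{\alpha}{\varepsilon_j(u)}\int_0^u\Gamma^{\alpha+1}d\rho_j
&\le\frac{(\Gamma(u)\varepsilon_j(u))^{\alpha+1}}{\varepsilon_j(u)}\big(\varepsilon_j(u)^{-\alpha}-1\big)\\
&\le\Gamma(u)^{\alpha+1}-\Gamma(u).
\end{align*}
Each $\rho_j(\cdot)$ is Lipschitz, so $(g-g^*)^+(u)\le C\int_0^u(g-g^*)^+dv$ for some constant $C$. As $g$ is bounded, Gronwall's inequality gives $g\le g^*$. Consequently $E_\theta[\bar T(u,\xi)]\le m\Gamma(u)^{\alpha+1}$ and $\sum_jE[Y_j(1)]\le\bar z$.

\emph{Step 4: removing the resets.} Let $V(t)$ be the total remaining work in the original network. We have shown that $H^{-1}\int_0^HE[V(t)]\,dt\le\bar z$ for every $H$. So the time average of $P(V(t)\le2\bar z)$ is at least $1/2$. Some server works whenever $V>0$. Hence, if $V(t)\le2\bar z$ and nobody arrives in $(t,t+2\bar z]$, the network is empty at time $t+2\bar z$. The long-run probability of being empty, which equals $1/(\lambda E[\zeta])$, is therefore at least $e^{-2\lambda\bar z}/2$. This proves stability, the bound on $E[\zeta]$, and the bound on the mean work.

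Finally, let $T^\infty$ be the steady-state sojourn time of a type $\theta$ customer of rank $u$. Let $T^H$ be that of the corresponding probe in the reset network. A reset falls in $[0,h]$ with probability at most $h/H$, so $P(T^H>h)\to P(T^\infty>h)$ for each $h$. By Fatou's lemma,
\begin{equation}
E[(T^\infty-M)^+]\le\liminf_{H\to\infty}E[(T^H-M)^+]\qquad\text{for all }M\ge0.
\label{eq:transfer}
\end{equation}
The case $M=0$ is the bound on $\Delta_\theta$.
\end{proof}

To find an equilibrium, we also need delays to depend continuously on the behavior of the population. Bounded means are not enough for this, since rare long backlogs could make the mean jump.

\begin{lemma}\label{lem:cont}
Each $\Delta_\theta(u;q)$ is jointly continuous on $[0,1]\times Q$.
\end{lemma}

\begin{proof}
\emph{Step 1: sojourn times are uniformly integrable.} In the reset network, define
\[
\varphi(u,M)=\sup_{H,q,j}E[(Z_j(u)-M)^+],\qquad\varphi(u)=\lim_{M\to\infty}\varphi(u,M).
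\]
Both are nondecreasing in $u$ and at most $\bar z$. We show that $\varphi\equiv0$.

Define $\bar\tau_j\ge\tau_j$ as in \eqref{eq:busy}, but counting arrivals of all ranks. Its law depends on neither $H$ nor $q$. For $N>0$, the positive part of $\bar\tau_j(Z_j(u)+s)-\bar\tau_j(N+s)$ has mean at most $\varphi(u,N)/(1-\rho)$. Take $h_k=h/L$ in \eqref{eq:union} and integrate over $h\ge M$. We obtain
\begin{equation}
E[(T(0;u,\xi)-M)^+]\le\omega(\xi,M,N)+\frac{L^2\varphi(u,N)}{1-\rho},
\label{eq:tail}
\end{equation}
where $\omega=L\sum_kE[(\bar\tau_{j_k}(N+s_k)-M/L)^+]$. Since $\omega\le(L^2N+LX)/(1-\rho)$, dominated convergence and \eqref{eq:assume} give $E_\theta[(1+X)\omega]\to0$ as $M\to\infty$ with $N$ fixed.

Split $Y_j(u)=Y'+Y''$ into the terms with $X_j\le N$ and those with $X_j>N$. The previous proof bounds $\bar T$ by a constant times $L^2+LX$. Hence $E[Y'']\le\psi(N)$, where $\psi$ does not depend on $H,q,u,j$ and tends to 0 as $N\to\infty$.

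Let $G(v,\xi)$ be the length of the interval $\{a\le0:a+T(a;v,\xi)>0\}$. Then
\[
\{G>h\}\subseteq\{T(-h;v,\xi)>h\}\subseteq\{G\ge h\},
\]
so $G(v,\xi)$ has the law of $T(0;v,\xi)$. Now treat the rank as the time parameter of the Poisson process of customers. Given the reset times, $Y'$ is the integral of a predictable function against this process. Its compensator is
\[
\hat Y=\lambda\sum_\theta\int_0^uE_\theta\big[X_j\mathbf 1\{X_j\le N\}\,G(v,\xi)\big]\,q_\theta(dv),
\]
where $E_\theta$ averages over $\xi$ only. The isometry for compensated Poisson integrals \cite[Sec.~II.3]{IW} gives $E[(Y'-\hat Y)^2]\le NE[Y']\le N\bar z$. Thus $E[(Y'-\hat Y-M)^+]\le N\bar z/M$.

The variable $\hat Y$ is an integral of $G$ against a measure of mass at most $\rho_j<1$. So $(\hat Y-M)^+$ is at most the same integral of $(G-M)^+$, to which \eqref{eq:tail} applies. Since $Z_j(u)\le Y''+(Y'-\hat Y)+\hat Y$ and $q_\theta(dv)\le dv$, we get
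\[
\varphi(u,2M)\le\psi(N)+\frac{N\bar z}{M}+\lambda\sum_\theta E_\theta[X\omega]+C\int_0^u\varphi(v,N)\,dv,
\]
with $C$ independent of $M$ and $N$. Let $M\to\infty$ and then $N\to\infty$. The result is $\varphi(u)\le C\int_0^u\varphi(v)\,dv$, so $\varphi\equiv0$. By \eqref{eq:tail} and \eqref{eq:transfer}, $E[(T^\infty-M)^+]\to0$ as $M\to\infty$, uniformly in $u$ and $q$.

\emph{Step 2: cycle lengths are uniformly integrable.} Inspect the steady-state network at times $0,M,\dots,(2n-1)M$. By Markov's inequality, with probability at least $1-2\bar z/M$, at least $n$ inspections find $V\le M$. After each such inspection, with conditional probability $e^{-\lambda M}$, nobody arrives for $M$ time units and the network is emptied. So the probability that it is nonempty throughout $[0,2nM]$ is at most
\[
2\bar z/M+(1-e^{-\lambda M})^n.
\]
This probability equals $E[(\zeta'-2nM)^+]/E[\zeta]$, where $\zeta'$ is the busy part of a cycle. The idle part is exponential with rate $\lambda$, and $E[\zeta]$ is uniformly bounded. Hence $\zeta$ is uniformly integrable over $q\in Q$.

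\emph{Step 3: coupling.} Let $(u_n,q_n)\to(u,q)$. By Step 1, it suffices to prove convergence, for each $h$, of
\begin{equation}
E[\min(T^\infty,h)]=\frac{1}{E[\zeta]}\,E\Big[\int_0^\zeta\min(T(t),h)\,dt\Big],
\label{eq:cycle}
\end{equation}
where $T(t)$ is the sojourn time of the extra customer arriving at $t$. Use the same arrival times in all the networks. Draw for each customer one itinerary per type. By Skorokhod's representation, let each customer's type and rank under $q_n$ converge almost surely to those under $q$.

Under $q$, finitely many customers arrive by time $\zeta+h$, and their ranks differ from each other and from $u$. For large $n$, these customers have the same types under $q_n$, and the same order relative to each other and to the extra customer. The cycle length and the integral in \eqref{eq:cycle} then coincide with those under $q$. The integral is at most $h\zeta$, so both expectations converge by Step 2.
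\end{proof}

The last lemma holds for all profiles, including those with atoms. Its proof does not use $\rho<1$.

\begin{lemma}\label{lem:outbid}
Let $b<b'$, where $b'$ is not an atom of $F$. Suppose that $F_\theta([b,b'))\ge a>0$ and $D_\theta(b)\le\bar D<\infty$. Then $D_\theta(b')\le D_\theta(b)-\gamma$, where $\gamma>0$ depends only on $a$, $\bar D$, and the arrival rate and itinerary law of type $\theta$.
\end{lemma}

\begin{proof}
Give the extra customer the same itinerary under both bids. Customers bidding above $b'$ move identically in the two cases. With bid $b'$, the extra customer is served whenever its station is free of them. With bid $b$, it is served only at such times. Hence $T_\theta(t,b')\le T_\theta(t,b)$, and $D_\theta(b')\le\bar D$.

For $t\ge1$, consider the type $\theta$ customers who arrive in $(t-1,t)$ and bid in $[b,b')$. Let $\mathcal A$ be the event that their first visits bring more than $\bar D+2$ units of work to every station at which type $\theta$ starts with positive probability. Its probability $p$ does not depend on $t$, and is at least some $\gamma>0$ of the stated form.

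On $\mathcal A$, more than $\bar D+1$ units of work precede an extra customer bidding $b$ at its first station. Also, $\mathcal A$ is independent of $T_\theta(t,b')$, which involves only higher bidders. Therefore
\[
E[T_\theta(t,b)]\ge(1-p)E[T_\theta(t,b')]+p(\bar D+1).
\]
Averaging over $t$ gives $D_\theta(b)\ge(1-p)D_\theta(b')+p(\bar D+1)\ge D_\theta(b')+\gamma$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
In every network satisfying \eqref{eq:assume}, the priority auction has the following properties.
\begin{enumerate}
\item An equilibrium exists.
\item Every equilibrium is atomless and stable, and $D_\theta(b)\le m\Gamma(1)^{\alpha+1}$ for all $\theta$ and all $b\ge0$. The bid plus the expected delay cost of a type $\theta$ customer is at most $c_\theta\,m\Gamma(1)^{\alpha+1}$.
\item If there is one type, the equilibrium is unique. Each customer bids $c(\Delta(1)-\Delta(U))$, where $U$ is uniform on $[0,1]$.
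\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} For $q\in Q$, let $\Phi(q)$ be the set of $q'\in Q$ that minimize
\[
\sum_\theta\int_0^1c_\theta\Delta_\theta(u;q)\,q'_\theta(du).
\]
This objective is linear in $q'$, and jointly continuous in $(q,q')$ by Lemma~\ref{lem:cont}. So $\Phi$ has a closed graph and nonempty convex values. By Glicksberg's theorem \cite{Glicksberg}, there is a $q\in\Phi(q)$.

This $q$ is an optimal transport plan between types and ranks for a continuous cost. By Kantorovich duality \cite[Thm.~5.10]{Villani}, there are numbers $\kappa_\theta$ such that $p(u)\triangleq\max_\theta\{\kappa_\theta-c_\theta\Delta_\theta(u;q)\}$ satisfies
\begin{equation}
p(u)+c_\theta\Delta_\theta(u;q)\ge\kappa_\theta,\qquad\text{with equality for $q$-almost all }(\theta,u).
\label{eq:dual}
\end{equation}
Adding a constant to all the $\kappa_\theta$, we may assume $p(1)=0$. The function $p$ is continuous and nonincreasing.

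We claim that $p$ is strictly decreasing. Suppose it is constant on an interval of positive length, and choose a type $\theta$ with positive mass there. The interval contains points $u'<u$ at which \eqref{eq:dual} is an equality for $\theta$ and for which $q_\theta((u',u))>0$. Then $\Delta_\theta(u';q)=\Delta_\theta(u;q)$. This contradicts Lemma~\ref{lem:outbid}, applied to the profile in which rank $v$ bids $1-v$.

Now let type $\theta$ draw $u$ from $q_\theta/\pi_\theta$ and bid $p(u)$. This profile is atomless and induces $q$. Every bid in $[0,p(0)]$ equals $p(u)$ for its rank $u$, and larger bids cost more than $p(0)$ for the same delay. By \eqref{eq:dual}, the profile is an equilibrium.

\emph{Part 2.} Under any profile, some bid has finite cost. To see this, choose a non-atom $b$ so large that higher bidders bring total work, summed over all stations, at a rate below 1. Their remaining work, together with that of the extra customer, drains at rate at least 1 while positive. It is therefore dominated by the workload of an $M|G|1$ queue with load below 1 and service times $X$ of finite second moment. The extra customer leaves by the end of the busy period of that queue, so $D_\theta(b)<\infty$.

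Suppose an equilibrium has $F_\theta(\{b\})>0$. Then $b$ is a best response, so $D_\theta(b)<\infty$. By Lemma~\ref{lem:outbid}, every non-atom $b'>b$ saves at least $c_\theta\gamma$ in delay cost, with $\gamma$ independent of $b'$. Taking $b'$ close to $b$ gives a profitable deviation. Hence equilibria are atomless, and Lemma~\ref{lem:stable} applies. The bound on total cost holds because bidding 0 is allowed.

\emph{Part 3.} Here $Q$ is a single point. In an equilibrium, the cost $b+c\Delta(u(b))$ is continuous in $b$, so it equals its minimum throughout the support of $F$. The lowest point of the support has rank 1, as does the bid 0. That point is therefore 0, and the minimum cost is $c\Delta(1)$. Thus $b=c(\Delta(1)-\Delta(u(b)))$ on the support, and the rank of a random bid is uniform.
\end{proof}

\section{Social Welfare Analysis}

Bids are transfers to the provider, so they do not count toward social welfare. We first show that the auction also regulates admission, even when demand exceeds capacity.

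Suppose there is one type, with the moments in \eqref{eq:assume}. Potential customers arrive at an arbitrary rate $\Lambda>0$. Each either balks and receives 0, or joins, bids, and receives a reward $R$ for service. In equilibrium, both the joining decision and the bid are optimal. The capacity of the network is $\bar\lambda=1/\max_jE[X_j]$. With $\lambda^*=\min(\Lambda,\bar\lambda)$, the \emph{ideal welfare} $R\lambda^*$ corresponds to serving customers at rate $\lambda^*$ with no delay at all.

\begin{theorem}\label{thm:balk}
Suppose there is one type, customers may balk, and $R>cm$. Then the equilibrium is unique and stable. Its joining rate maximizes the welfare of the auction over all rates $x\le\Lambda$ with $x<\bar\lambda$. For every $\Lambda$, its welfare per unit of time is at least
\[
(1-\eta)^2R\lambda^*,\qquad\text{where }\eta=(cm/R)^{1/(\alpha+2)}.
\]
\end{theorem}

\begin{proof}
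The argument follows \cite{Hassin}, with the lemmas above in place of the $M|M|1$ formulas. For $x<\bar\lambda$, let $\Psi(x)$ be the mean sojourn time at rank 1 when customers join at rate $x$. A customer is affected only by those ahead of it, so at joining rate $x$ the mean sojourn time at rank $u$ is $\Psi(xu)$. By Lemmas~\ref{lem:stable}--\ref{lem:outbid}, $\Psi$ is continuous and strictly increasing, and $\Psi(x)\le m(1-x/\bar\lambda)^{-\alpha-1}$.

A bottleneck station $j$ is idle for a fraction $1-x/\bar\lambda$ of the time. By Markov's inequality, a customer of rank 1 with $X_j>0$ finishes within time $h$ with probability at most $h(1-x/\bar\lambda)/X_j$. Hence $\Psi(x)\to\infty$ as $x\uparrow\bar\lambda$.

Equilibrium bids are atomless by Lemma~\ref{lem:outbid}. The joining rate $\lambda_e$ is positive because $R>c\Psi(0)$. It is below $\bar\lambda$, since otherwise a positive fraction of those who join would have delay costs above $R$. By Theorem~\ref{thm:main}, each customer who joins has total cost $c\Psi(\lambda_e)$. The equilibrium condition is therefore $c\Psi(\lambda_e)\le R$, with equality unless $\lambda_e=\Lambda$. Exactly one rate satisfies it.

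The welfare at joining rate $x$ is $\int_0^x(R-c\Psi(y))\,dy$, which is maximized at $\lambda_e$. At $x=(1-\eta)\lambda^*$, it is at least $(1-\eta)\lambda^*(R-cm\eta^{-\alpha-1})=(1-\eta)^2R\lambda^*$.
\end{proof}

\subsection{Price of Anarchy}

We return to the model without balking and measure social cost by waiting time, as in \cite{CS}. The bound of $4/3$ obtained there holds for every service distribution with finite variance. The auction retains this uniformity on a network with a common route, although our bound depends on the load.

\begin{definition}\label{def:poa}
For one type, let $W(F)=\int D(b)\,F(db)-E[X]$ be the mean waiting time under $F$. The \emph{price of anarchy} ($PoA$) is the supremum of $W$ over equilibria, divided by the infimum of $W$ over all bid distributions on $[0,\infty)$.
\end{definition}

\begin{theorem}\label{thm:poa}
Suppose there is one type and all customers follow the same route of $d$ visits, possibly with repeated stations. For every joint law of the service times satisfying \eqref{eq:assume},
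\[
PoA\le32\,d^6(1-\rho)^{-d^2}.
\]
\end{theorem}

\begin{proof}
Put $\sigma=\lambda E[X^2]$. We first bound the equilibrium waiting time from above. In the reset network, let $z=\max_jz_j$. By \eqref{eq:probe} and \eqref{eq:mecke},
\[
z(u)\le\int_0^u\frac{\rho d^2z(v)+d\sigma}{1-\rho v}\,dv.
\]
Gronwall's inequality and the bound $1-(1-x)^{d^2}\le d^2x$ give
\[
z(u)\le\frac{\sigma}{d\rho}\big((1-\rho u)^{-d^2}-1\big)\le d\sigma(1-\rho u)^{-d^2}.
\]
Note that $\rho E[X]\le\lambda E[X]^2\le\sigma$. The first inequality in \eqref{eq:probe}, together with \eqref{eq:transfer}, yields $\Delta(u)-E[X]\le(d^3+d)\sigma(1-\rho u)^{-d^2-1}$. Integrating over $u$, the equilibrium satisfies
\begin{equation}
W\le2d^3\sigma(1-\rho)^{-d^2}.
\label{eq:upper}
\end{equation}

For the lower bound, take any $F$. We use a \emph{no-overtaking property}: a customer cannot start service on visit $k$ until every earlier customer with the same route and at least the same bid has completed visit $k$. This follows by induction on $k$, since the earlier customer reaches each visit first and takes precedence there.

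Let a newcomer with bid $b$ and service times $s'_k$ arrive at time $t$. Consider a customer with service times $s_k$ and a bid of at least $b$, who arrived at time $t-y$. By no overtaking, the newcomer waits at least $\Omega-y$, where
\[
\Omega=\max_k\Big(\sum_{i\le k}s_i-\sum_{i<k}s'_i\Big)\in(0,X].
\]
Given $s'$ and $x\ge0$, the number of such customers with $\Omega-y>x$ is Poisson with mean
\[
\mu=\lambda F([b,\infty))\,E[\min(t,(\Omega-x)^+)\mid s']\le\lambda E[X]\le d.
\]
So the newcomer waits more than $x$ with probability at least $1-e^{-\mu}\ge\mu/(1+d)$. Integrate over $x$ and $s'$, let $t\to\infty$, and use $\int F([b,\infty))F(db)\ge1/2$. This gives $W(F)\ge\lambda E[\Omega^2]/(4(1+d))$.

Let $\Omega'$ be $\Omega$ with $s$ and $s'$ exchanged, and let $X'=\sum_ks'_k$. Then $\Omega+\Omega'\ge s_k+s_k'$ for every $k$, so $\Omega+\Omega'\ge(X+X')/d$. Since $\Omega$ and $\Omega'$ have the same law, $4E[\Omega^2]\ge2E[X^2]/d^2$. Thus $W(F)\ge\sigma/(16d^3)$. Combining this with \eqref{eq:upper} proves the theorem.
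\end{proof}

\subsection{Dependence on the Loads}

With several types, the delay bound in Theorem~\ref{thm:main} is a product over stations. The next result shows that this form is correct up to the constant in the exponent, already for routes of two visits.

\begin{theorem}\label{thm:lower}
For every $J\ge1$ and $\rho_0\in(0,1)$, there is an instance with $J$ stations, $J+1$ equally likely types, $L\le2$ and all loads at most $\rho_0$, in which every equilibrium gives the last type a mean sojourn time between
\[
\frac14\Big(\frac{\rho_0}{1-\rho_0}\Big)^{2J}\qquad\text{and}\qquad6(1-\rho_0)^{-5J}.
\]
\end{theorem}

\begin{proof}
Choose $r\in(0,\rho_0)$ with $(r/(1-r))^{2J}>\frac12(\rho_0/(1-\rho_0))^{2J}$. Choose $\delta\in(0,1-r)$ with $r(1+2\delta)\le\rho_0$, and let $M\ge1/\delta$. Each type $i=1,\dots,J+1$ arrives at rate $r$. If $i\ge2$, it first makes a \emph{short visit} to station $i-1$, with exponential work of mean $\delta$. If $i\le J$, it then needs one unit of work at station $i$. As an exception, a type 1 customer is \emph{long} with probability $M^{-2}$, and then needs $M$ units instead of one.

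The loads are at most $\rho_0$, and we can take $\alpha=4$ and $\beta=6$, which give $m\le6$. The upper bound $\bar D\triangleq6(1-\rho_0)^{-5J}$ follows from Theorem~\ref{thm:main}, whatever the costs.

\emph{Step 1: a cascade.} Let $q^*\in Q$ rank all of type $i$ ahead of all of type $i+1$, for each $i$. Put $\ell_i=r^{i-1}(1-r)^{-i}$, $t_0=0$ and $t_i=\ell_1+\dots+\ell_i$. Let a long customer arrive at time 0 to the steady state under $q^*$. By Lemma~\ref{lem:stable}, the work it finds has a mean bounded uniformly in $M$. With probability tending to 1 as $M\to\infty$, no other long customer arrives within any fixed multiple of $M$ time units.

Divide time and work by $M$. We claim that the type $i$ workload at station $i$ converges in probability, uniformly on compact sets, to a continuous function that is positive on $(t_{i-1},t_i)$. We also claim that outside this interval, the limiting rate at which station $i$ serves type $i$ is at most $r$.

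For $i=1$ the limit is $(1-(1-r)t)^+$, and both claims hold. Suppose they hold for $i-1$. The number of type $i$ customers on their short visit is the one-dimensional reflection of arrivals minus potential completions. The latter form a Poisson process of rate $1/\delta$, run on the time that station $i-1$ has free of type $i-1$. The type $i$ workload at station $i$ is in turn the reflection of the resulting output minus elapsed time. The functional law of large numbers and continuity of the reflection map give convergence of both.

In the limit, short visits stop during $(t_{i-2},t_{i-1})$. At other times they can be completed at a rate of at least $(1-r)/\delta>1$. So type $i$ work reaches station $i$ at rate at most $r$ before $t_{i-1}$. It then arrives at a rate above 1 until the backlog of short visits, initially $r\ell_{i-1}$, is cleared, and at rate $r$ afterwards. The workload therefore stays positive for a time $r\ell_{i-1}/(1-r)=\ell_i$ after $t_{i-1}$, and is zero otherwise. This proves the claims.

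Thus, with probability tending to 1, station $J$ is continuously busy with type $J$ during a subinterval of $[0,Mt_J]$ of length $(1-o(1))M\ell_J$. A customer of type $J+1$ who arrives in this subinterval must wait until it ends. Long customers arrive at rate $r/M^2$, and those not followed by another within time $Mt_J$ produce disjoint subintervals. Hence the mean sojourn time of type $J+1$ under $q^*$ is at least
\[
(1-o(1))\,\frac{r}{M^2}\cdot\frac{(M\ell_J)^2}{2}\ge\frac{1-o(1)}{2}\Big(\frac r{1-r}\Big)^{2J}.
\]
Fix $M$ so that this strictly exceeds the lower bound in the theorem.

\emph{Step 2: equilibria approach $q^*$.} Set $c_i=n^{J+1-i}$, and choose any equilibrium for each $n$. By Theorem~\ref{thm:main}, type $i+1$ bids at most $b'=c_{i+1}\bar D$. Suppose that $F_i([0,b'))\ge2a$ for a fixed $a>0$. Then type $i$ has a best response $b<b'$ with $F_i([b,b'))\ge a$. Lemma~\ref{lem:outbid} gives $c_i\gamma\le b'-b\le c_{i+1}\bar D$, which fails for large $n$.

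So type $i$ outbids type $i+1$ with probability tending to 1, and the laws of type and rank converge to $q^*$. By Lemma~\ref{lem:cont}, the mean sojourn time of type $J+1$ converges to its value under $q^*$. Since the equilibria were arbitrary, the lower bound holds in every equilibrium once $n$ is large.
\end{proof}

Processor sharing gives every type in this instance a mean sojourn time of at most $2/(1-\rho_0)$ \cite{Kelly}. The auction thus preserves capacity, but it can impose far longer delays on the most patient customers.

\section{Comparison to Finitely Many Priority Classes}

Suppose now that bids are restricted to a menu with a highest price, still with FCFS among equal bids. The two-class market of \cite{CS} is the menu $\{0,C\}$. The step that fails is the removal of atoms, because customers in the top class cannot outbid each other.

We use two examples of Bramson. Both have Poisson arrivals and independent exponential service times, and neither is positive recurrent under FCFS. The first has two stations, a common route and loads below 1 \cite{B1}. The second has two fixed routes, and can be chosen with all loads below any given positive number \cite{B2}.

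\begin{proposition}\label{prop:menu}
Fix a menu with a highest price, and let $\rho_0>0$. There is a network with one type and all loads below $\rho_0$ in which buying the top class is an equilibrium with infinite mean delay. There is also a network satisfying the hypotheses of Theorem~\ref{thm:poa} on which the menu has $PoA=\infty$, relative to the benchmark of Definition~\ref{def:poa}.
\end{proposition}

\begin{proof}
Take either example, and regard the route as part of the itinerary of a single type. If everyone buys the top class, the network operates under FCFS. Let $N(t)$ be the number of customers present. The underlying Markov chain is not positive recurrent and has finitely many states with each value of $N$, so $E[N(t)]\to\infty$.

By no overtaking, an extra customer in any class leaves after all customers on its route who were present when it arrived. Their last visits are to the same station and have exponential remaining work. So its mean sojourn time is at least a positive constant times $E[N(t)]$. Every price on the menu therefore has $D(b)=\infty$, and no deviation is profitable. The second example gives the first claim. The first example gives the second claim, since the benchmark is finite by Theorem~\ref{thm:main}.
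\end{proof}

The equilibrium here is a trap in which every available choice has infinite cost. We do not claim that it is the only equilibrium. Lemma~\ref{lem:stable} also offers a remedy that keeps the menu: break ties by a uniform lottery number drawn once, on entry. Every profile then induces an element of $Q$, so the network is stable whichever classes the customers buy.

\section{Conclusions}

For networks with Poisson arrivals, finitely many customer types and the moments in \eqref{eq:assume}, an end-to-end preemptive priority auction has an equilibrium whenever all loads are below 1, and all its equilibria are stable. The operator needs no information about demand, service times or delay costs. A finite menu of FCFS classes offers no such guarantee, even at small loads.

For identical customers, the auction also regulates admission and approaches the ideal welfare as the reward grows. On a common route, its price of anarchy is bounded independently of the service distribution. We have not determined whether the dependence on the load in Theorem~\ref{thm:poa} can be removed. Non-preemptive service and separate bids at each station also remain open, because in those models a customer can be affected by others whom it outranks.

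\section*{Bibliography}
\renewcommand{\bibsection}{}
\end{document}
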